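# On the Existence of Optimal Policies for Sequential Teams without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for dynamic teams with non-classical information rely on compact action spaces or on a coercive cost. We replace this requirement by a condition on what the agents can communicate at bounded cost. We consider finite sequential teams whose observation channels have positive densities, continuous in the actions, and whose cost is lower semicontinuous in the actions. Controllers may recall their own observations but do not share them. We show that an optimal deterministic policy exists if the cost is coercive up to symmetries of the team, and no controller can start an arbitrarily large deviation that the others can follow at bounded cost. For LQG teams with nondegenerate observation noise and a positive semidefinite control weight, this yields a linear-algebraic test. If the diagonal block of the weight belonging to each controller is positive definite, the test is exact: it is passed if and only if an optimal policy exists for every choice of the exogenous data.

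## 1. Introduction

In a stochastic team, several agents minimize one expected cost, each acting on its own information. The team is sequential if the order of play is fixed, and dynamic if an action can alter what a later agent observes. In a dynamic team an action also serves as a message. The optimization problem is then generally nonconvex, and even the existence of a minimizer requires proof.

Gupta, Yüksel, Başar and Langbort [1] proved existence for a large class of such teams. One of their hypotheses is coercivity: a bound on the cost must confine all actions to a compact set. Many natural costs violate it. A formation cost depends only on relative positions, and a minimum-variance cost does not charge for inputs that cancel each other.

Coercivity cannot simply be deleted, since an agent who may use large actions for free can overcome any channel noise. We show that for LQG teams this is essentially the only way in which existence fails. The results are as follows.

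1. Theorem 3.6 proves existence when the cost is coercive only up to symmetries, provided that the team has no *free deviation*. It assumes positive channel densities and no sharing between controllers, and it contains the main theorem of [1].
2. Theorem 4.3 treats additive noise and costs that are coercive in $Gu$, where $u$ is the joint action and $G$ is any matrix. Existence holds if $\ker G$ contains no *free signal*, a condition that Proposition 4.4 decides by linear algebra.
3. Theorem 5.1 shows that this condition is necessary and sufficient for LQG teams to have optimal policies for all exogenous data. Necessity assumes that $G$ is injective on the actions of each single controller.

### 1.1. Previous Work

Static and partially nested LQG teams with positive definite control weights have linear optimal policies [2, 3]. Witsenhausen [4] proved existence for his non-classical counterexample, and Wu and Verdú [5] gave another proof. The general theorem of [1, Section 5] combines Witsenhausen's static reduction [6] with a tightness argument based on coercivity.

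Later work weakened the regularity assumptions. Yüksel and Saldi [7] studied strategic measures, Saldi [8] introduced a topology on policies, and Yüksel [9] showed that continuity is needed only in the actions. Saldi [10] treated static teams with common information. These developments are surveyed in [11], and a recent application to a multistage Witsenhausen problem appears in [12]. To our knowledge, all general existence results for non-classical teams assume compact actions, a coercive or moment-type cost, or tightness itself.

Once a tight minimizing sequence is available, we conclude as in [1, 9], by an argument that also appears in the theory of Bayesian games [13, 14]. The new part is the construction of such a sequence when the cost does not supply one. It uses maximal couplings [15], and recenters by symmetries in the manner of concentration-compactness [16].

Non-attainment caused by signaling is known for noiseless observation of actions [17, 18]. Our converse concerns nondegenerate noise. It uses widely spaced quantization levels, a device applied to Witsenhausen's problem by Mitter and Sahai [19].

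### 1.2. Outline of the paper

Section 2 formulates the problem, and Section 3 proves the general existence theorem. Section 4 specializes it to linear symmetries. Section 5 gives the characterization for LQG teams, Section 6 presents examples, and Section 7 concludes. Three auxiliary lemmas are proved in the appendices.

### 1.3. Notation

We write $[T]=\{1,\dots,T\}$, $y_{1:t}=(y_1,\dots,y_t)$ and $u_{<t}=u_{1:t-1}$. The total variation distance is $\delta(Q,Q')=\sup_B|Q(B)-Q'(B)|\in[0,1]$. Tightness and boundedness in probability of a sequence are always uniform in its index.

## 2. Problem Formulation

Agents $1,\dots,T$ act once each, in this order. A controller that acts repeatedly is represented by several agents. The exogenous state $x$ has law $P$ on a Polish space $\mathcal X$. Agent $t$ receives an observation $y_t$ in a Polish space $\mathcal Y_t$, and chooses $u_t$ in a complete separable metric space $(\mathcal U_t,\rho_t)$. The products of these spaces are $\mathcal Y$ and $\mathcal U$, and $\rho=\sum_t\rho_t$.

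Given the past, $y_t$ has law $Q_t(\cdot\mid x,u)$, which depends on $u$ only through $u_{<t}$.

### 2.1. Information Structures and Strategies of the Agents

The set $[T]$ is partitioned into *stations*, each representing a controller with perfect recall. We write $r\preceq t$ if $r\le t$ and $r,t$ belong to the same station. A *policy* is a tuple $\gamma$ of Borel maps

$$u_t=\gamma_t\big((y_r)_{r\preceq t}\big),\qquad t\in[T].$$

We abbreviate this to $u=\gamma(y)$, and denote the resulting law of $(x,y,u)$ by $P^\gamma$. When every station is a singleton, this is the information structure of [1].

### 2.2. Expected Cost Functional of the Team

The cost of a policy is $J(\gamma)=E^\gamma[c(x,y,u)]$, and $J^*=\inf_\gamma J(\gamma)$. A randomized policy is a mixture of deterministic ones. Randomization therefore changes neither $J^*$ nor whether it is attained.

**Assumption 2.1.**

1. For each $t$ there is a probability measure $\nu_t$ with $Q_t(dy_t\mid x,u)=\varphi_t(y_t;x,u_{<t})\,\nu_t(dy_t)$. The density $\varphi_t$ is Borel, takes values in $(0,\infty)$, and is continuous in $u_{<t}$.
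2. The cost $c:\mathcal X\times\mathcal Y\times\mathcal U\to[0,\infty]$ is Borel and lower semicontinuous in $u$.
3. $J^*<\infty$.

Put $\mu_t=P\otimes\nu_1\otimes\dots\otimes\nu_t$ and $\Phi_t=\prod_{r\le t}\varphi_r$. The static reduction [6] is the identity

$$J(\gamma)=\int (c\,\Phi_T)(x,y,\gamma(y))\,d\mu_T. \tag{2.1}$$

### 2.3. Solution Approach and the Proof Program

We make a minimizing sequence tight one agent at a time.

1. If the earlier actions are tight, the true law of the observations up to time $t$ is uniformly comparable to the product law $\mu_t$.
2. If the action of agent $t$ spreads out along the sequence, we couple two runs of the team in which it differs greatly. Every other station either behaves identically in both runs or can tell them apart almost perfectly. This produces a free deviation.
3. Otherwise the action concentrates near a deterministic point, which a symmetry moves into a bounded set.

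## 3. Dynamic Teams

### 3.1. Assumptions on the Dynamic Team

**Definition 3.1 (Symmetry).** A *symmetry* consists of isometric bijections $\alpha_t$ of $\mathcal U_t$ and Borel isomorphisms $\beta_t$ of $\mathcal Y_t$, $t\in[T]$, such that $\beta_t$ maps $Q_t(\cdot\mid x,u)$ to $Q_t(\cdot\mid x,\alpha u)$, and $c(x,\beta y,\alpha u)=c(x,y,u)$.

Given a symmetry and a policy $\gamma$, the map $\gamma^\alpha=\alpha\circ\gamma\circ\beta^{-1}$ is again a policy. By induction over the agents, its law is the image of $P^\gamma$ under $(x,y,u)\mapsto(x,\beta y,\alpha u)$. In particular, $J(\gamma^\alpha)=J(\gamma)$.

**Definition 3.2 (Free deviation).** Let $K\subset\mathcal X$ and $A\subset\mathcal U$. A *free deviation in $K\times A$* consists of a station $j$ and sequences $x_n\in K$ and $u_n,u_n'\in A$ with $\rho(u_n,u_n')\to\infty$, such that every agent $r$ outside $j$ satisfies at least one of the following:

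1. $u_{n,r}=u'_{n,r}$ for all $n$;
2. for some $\tau\preceq r$, $\ \delta\big(Q_\tau(\cdot\mid x_n,u_n),Q_\tau(\cdot\mid x_n,u_n')\big)\to1$.

Thus station $j$ may deviate at will, while another station may react only after it has detected the deviation.

**Assumption 3.1.** There is $\bar J>J^*$ such that, for every $\epsilon>0$, there are Borel sets $K\subset\mathcal X$ and $A\subset\mathcal U$ with the following properties.

1. $P^\gamma(x\in K,\ u\in A)\ge1-\epsilon$ whenever $J(\gamma)\le\bar J$.
2. There is a bounded subset of $\mathcal U$ into which every point of $A$ is mapped by some symmetry. Moreover, for each $t$, bounded subsets of $\{u_t:u\in A\}$ are relatively compact.
3. There is no free deviation in $K\times A$.

**Remark 3.1.** If $A$ is compact, Parts 2 and 3 hold automatically. This is the situation in [1, Section 5]. There the observations are continuous functions of the primitive random variables and earlier actions. A bound on the cost confines each action to a compact set once the state, the observations and the earlier actions are so confined. Restricting the primitive variables to a compact set and applying Markov's inequality gives Part 1 with $A$ compact, by induction over the agents. Assumption 2.1 also holds in [1].

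### 3.2. Auxiliary Results

Assumption 2.1 is in force throughout this subsection. For a sequence of policies $\gamma_n$, write $P_n=P^{\gamma_n}$. For fixed $t$, let $\tilde P_n^t$ be the law of the modified run in which $(x,y_{1:t})$ is drawn from $\mu_t$, all actions follow $\gamma_n$, and the observations after time $t$ are drawn from the true channels.

**Lemma 3.3.** *Suppose that $u_{<t}$ is tight under $P_n$. For every $\epsilon>0$ there is $\eta>0$ such that, for all $n$ and all events $E$,*

$$P_n(E)<\eta\ \Rightarrow\ \tilde P^t_n(E)<\epsilon,\qquad \tilde P^t_n(E)<\eta\ \Rightarrow\ P_n(E)<\epsilon .$$

*Proof.* See Appendix A. ∎

**Lemma 3.4.** *If $J(\gamma_n)\to J^*$ and $u$ is tight under $P_n$, then an optimal deterministic policy exists.*

*Proof.* See Appendix B. ∎

The next lemma takes the place of coercivity.

**Lemma 3.5.** *Let Assumption 3.1 hold. Suppose that $J(\gamma_n)\le\bar J$ and that $u_{<t}$ is tight under $P_n$. Then there are points $a_n\in\mathcal U_t$ such that $\rho_t(u_t,a_n)$ is bounded in probability under $P_n$.*

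*Proof.* Let $j$ be the station of agent $t$. Let $\hat y,\hat y'$ be independent with law $\bigotimes_{r\preceq t}\nu_r$, and put

$$Z_n=\rho_t\big(\gamma_{n,t}(\hat y),\gamma_{n,t}(\hat y')\big).$$

Steps 1–3 show that $Z_n$ is bounded in probability. Suppose that it is not. Along a subsequence there are then $b_n\to\infty$ such that the events $E_n=\{Z_n>b_n\}$ have probabilities bounded away from zero.

*Step 1: (Coupling two runs)* We construct two runs $(x,y,u)$ and $(x,y',u')$ with the same state $x\sim P$, and with $u=\gamma_n(y)$, $u'=\gamma_n(y')$.

- For $r\preceq t$, take $y_r$ from $\hat y$ and $y_r'$ from $\hat y'$.
- For the other $r\le t$, draw $y_r=y_r'$ from $\nu_r$. All draws so far are independent.
- For $r>t$, draw $(y_r,y_r')$ from a maximal coupling of $Q_r(\cdot\mid x,u)$ and $Q_r(\cdot\mid x,u')$.

Let $\delta_r$ be the total variation distance between the last two laws. Given both pasts, $y_r=y_r'$ with probability $1-\delta_r$. The coupling can be chosen measurably: its diagonal part has the minimum of the two densities as its density, and the normalized remainders are coupled independently. Each run separately has law $\tilde P_n^t$. Denote the joint law by $\mathbb P_n$.

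*Step 2: (Separating the channels)* For $r=t+1,\dots,T$ in turn, we shrink $E_n$ and pass to subsequences, keeping $\inf_n\mathbb P_n(E_n)>0$. At the start of step $r$, both $E_n$ and $\delta_r$ are determined by the two histories before time $r$. There are two cases.

(a) For some $\eta>0$, we have $\mathbb P_n(E_n\cap\{\delta_r\le1-\eta\})\ge\eta$ for infinitely many $n$. Keep those $n$, and replace $E_n$ by $E_n\cap\{y_r=y_r'\}$. This event has probability at least $\eta^2$.

(b) Otherwise, there are $\eta_n\to0$ with $\mathbb P_n(E_n\cap\{\delta_r\le1-\eta_n\})\to0$. Replace $E_n$ by $E_n\cap\{\delta_r>1-\eta_n\}$, discarding finitely many $n$. Call such an $r$ *revealing*.

At the end, $\mathbb P_n(E_n)\ge\epsilon_0>0$. On $E_n$ we have $y_r=y_r'$ for every non-revealing $r$ outside station $j$.

*Step 3: (Extracting a free deviation)* By Assumption 3.1 and Lemma 3.3, there are sets $K,A$ as in that assumption with

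$$\tilde P_n^t\big((x,u)\notin K\times A\big)<\epsilon_0/3\quad\text{for all }n.$$

Hence $E_n$ contains an outcome with $x_n\in K$ and $u_n,u'_n\in A$. For these outcomes, $\rho(u_n,u_n')>b_n\to\infty$.

Let $r$ be outside station $j$. If some $\tau\preceq r$ is revealing, condition 2 of Definition 3.2 holds. If none is, agent $r$ has the same information in both runs, so condition 1 holds. We have found a free deviation in $K\times A$, a contradiction.

*Step 4: (Choosing centers)* Take $b_0$ with $\Pr(Z_n\le b_0)>1/2$ for all $n$. By Fubini's theorem there are $a_n$ with $\Pr\big(\rho_t(\gamma_{n,t}(\hat y'),a_n)\le b_0\big)>1/2$. Independence and the triangle inequality give

$$\Pr\big(\rho_t(\gamma_{n,t}(\hat y),a_n)>b+b_0\big)\le2\Pr(Z_n>b).$$

Thus $\rho_t(u_t,a_n)$ is bounded in probability under $\tilde P^t_n$. By Lemma 3.3, the same holds under $P_n$. ∎

### 3.3. Proof of Existence of Optimal Strategies

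**Theorem 3.6.** *Every team satisfying Assumptions 2.1 and 3.1 has an optimal deterministic policy.*

*Proof.* We show by induction on $t$ that there is a minimizing sequence, with costs at most $\bar J$, under which $u_{1:t}$ is tight. For $t=0$ any minimizing sequence with this bound will do.

Let $\gamma_n$ be such a sequence for $t-1$, and let $a_n$ be given by Lemma 3.5. Take $A$ from Assumption 3.1 with $\epsilon=1/4$. Choose a compact set $C$ and a number $b$ such that the events

$$\{u\in A\},\qquad\{u_{<t}\in C\},\qquad\{\rho_t(u_t,a_n)\le b\}$$

each have $P_n$-probability at least $3/4$. Some action profile $\bar u_n$ satisfies all three conditions. For every $r\le t$, the distance $\rho_r(u_r,\bar u_{n,r})$ is then bounded in probability under $P_n$.

By Part 2 of Assumption 3.1, there are symmetries $\alpha_n$ for which the sequence $\alpha_n\bar u_n$ is bounded. The policies $\gamma_n^{\alpha_n}$ have the same costs as $\gamma_n$. Since symmetries are isometries, their actions $u_r$, $r\le t$, are bounded in probability.

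Apply Part 1 of the assumption to these new policies. With arbitrarily high probability, uniformly in $n$, the action $u_r$ lies in a fixed bounded subset of the $r$th projection of a set $A'$ from the assumption. That subset is relatively compact by Part 2. Hence $u_{1:t}$ is tight.

For $t=T$, Lemma 3.4 completes the proof. ∎

## 4. Teams with Linear Symmetries

We now take $\mathcal U_t$ and $\mathcal Y_t$ to be Euclidean spaces. Let $D=(D_{tr})$ be a block matrix with $D_{tr}=0$ for $r\ge t$, and let $G$ be any matrix acting on $\mathcal U$. Consider

$$y_t=g_t(x,u_{<t})+(Du)_t+w_t,\qquad c=\psi(x,Gu). \tag{4.1}$$

**Assumption 4.1.**

1. The variables $x,w_1,\dots,w_T$ are independent, and each $w_t$ has a continuous, strictly positive Lebesgue density.
2. Each $g_t$ is continuous, and is unchanged when an element of $\ker G$ is added to $u$.
3. The function $\psi\ge0$ is Borel and lower semicontinuous in its second argument. For every compact $K$, $\inf_{x\in K}\psi(x,v)\to\infty$ as $|v|\to\infty$.
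4. $J^*<\infty$.

**Definition 4.1 (Free signal).** A *free signal from station $j$* is a vector $d\in\ker G$ with $Dd\ne0$ such that, for every agent $r$ outside $j$,

$$d_r\neq0\quad\Longrightarrow\quad(Dd)_\tau\neq0\ \text{ for some }\tau\preceq r. \tag{4.2}$$

Such a direction costs nothing and is visible. Every other station that must take part in it sees it in time.

We say that $G$ is *injective on stations* if no nonzero vector supported on a single station lies in $\ker G$. Equivalently, the diagonal block of $G^{\mathsf T}G$ belonging to each station is positive definite.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds and there is no free signal. Then each $\mathcal U_t$ can be replaced by a linear subspace so that $J^*$ is unchanged and $G$ becomes injective on stations.*

*Proof.* See Appendix C. ∎

**Theorem 4.3.** *If a team of the form (4.1) satisfies Assumption 4.1 and has no free signal, then it has an optimal deterministic policy.*

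*Proof.* The restriction in Lemma 4.2 preserves Assumption 4.1 and creates no free signal. We may therefore assume that $G$ is injective on stations. Assumption 2.1 holds with $\nu_t$ the law of $w_t$. We verify Assumption 3.1.

Fix $\bar J>J^*$ and $\epsilon>0$. By Markov's inequality and the growth of $\psi$, Part 1 holds with $K$ compact and $A=\{u:|Gu|\le b\}$ for some $b$.

For $d\in\ker G$, the translations $u\mapsto u+d$ and $y\mapsto y+Dd$ form a symmetry. The projection of $A$ onto $(\ker G)^\perp$ is bounded, so Part 2 holds. The same fact shows that each $g_t$ is bounded on $K\times A$.

For Part 3, suppose that $(j,x_n,u_n,u'_n)$ is a free deviation in $K\times A$, and put $\Delta_n=u_n-u_n'$. Let $S$ be the set of agents outside $j$ for which $\Delta_{n,r}=0$ for all $n$. Let $\mathcal R$ be the set of $\tau$ for which the total variation distance in Definition 3.2 tends to one.

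The distance between the law of $w_\tau$ and a translate of it is continuous in the shift, and is less than one. It is therefore bounded away from one on bounded sets of shifts. Since $g_\tau$ is bounded on $K\times A$, it follows that

$$|(D\Delta_n)_\tau|\to\infty\qquad\text{for }\tau\in\mathcal R.$$

Let $V=\{d\in\ker G:d_r=0\text{ for }r\in S\}$. The vectors $\Delta_n$ vanish on $S$ and $G\Delta_n$ is bounded, so $\Delta_n$ stays at bounded distance from $V$. Hence $V\ne\{0\}$, and none of the maps $d\mapsto(Dd)_\tau$, $\tau\in\mathcal R$, vanishes on $V$.

A real vector space is not a finite union of proper subspaces. We can thus choose a nonzero $d\in V$ with $(Dd)_\tau\neq0$ for all $\tau\in\mathcal R$. If $r$ is outside $j$ and $d_r\ne0$, then $r\notin S$, so some $\tau\preceq r$ lies in $\mathcal R$. This proves (4.2).

Injectivity on stations forces $d_r\ne0$ for some $r$ outside $j$, so $Dd\ne0$. Thus $d$ is a free signal, a contradiction. Theorem 3.6 now applies. ∎

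**Proposition 4.4.** *Fix a station $j$ and start with $V=\ker G$. Repeat the following step while possible. Find an agent $r$ outside $j$ such that $d_r$ does not vanish on $V$, but $(Dd)_\tau$ vanishes on $V$ for every $\tau\preceq r$. Replace $V$ by $\{d\in V:d_r=0\}$.*

*The procedure stops after at most $T$ steps. A free signal from $j$ exists if and only if the final space satisfies $DV\neq\{0\}$.*

*Proof.* Each agent is used at most once. By (4.2), no step removes a free signal from $j$.

Conversely, suppose that $DV\ne\{0\}$ at the end. Choose $d\in V$ outside the kernels of all the maps $d\mapsto(Dd)_\tau$ that do not vanish on $V$. Then $Dd\ne0$, and the stopping rule gives (4.2). ∎

## 5. LQG Teams

Consider the team

$$y=Hx+Du+w,\qquad c=|Gu-Fx|^2, \tag{5.1}$$

where each $y_t$ has dimension at least one. The vector $x$ is Gaussian, of any finite dimension. The noises $w_t$ are nondegenerate Gaussian vectors, independent of each other and of $x$.

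Every nonnegative quadratic form in $(x,u)$ can be written as in (5.1), with control weight $G^{\mathsf T}G$. We fix $G$, $D$ and the stations. By the *exogenous data* we mean $H$, $F$ and the laws of $x$ and $w$.

**Theorem 5.1.**

1. *If there is no free signal, the team (5.1) has an optimal deterministic policy for every choice of exogenous data.*
2. *If $G$ is injective on stations and there is a free signal, then for some choice of exogenous data no optimal policy exists.*

*Proof.* Part 1 follows from Theorem 4.3, because the zero policy has finite cost. For Part 2, let $d$ be a free signal from station $j$.

*Step 1: (Reduction to exact tracking)* Let $x$ and $w$ be independent standard Gaussian vectors in $\mathcal Y$. Take $H=I$ and $F=2F_0$, with $F_0$ chosen below. Put $z=x+w$, so that $y=z+Du$.

Under any policy, $u$ is a function of $z$. The vector $2x-z=x-w$ is centered and independent of $z$. Therefore

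$$J(\gamma)=E|Gu-F_0z|^2+E|F_0(x-w)|^2. \tag{5.2}$$

We will choose $F_0$ so that the first term has infimum zero but never vanishes.

*Step 2: (Choice of the target)* Let $s$ be the first agent with $d_s\ne0$. Since $D$ is strictly lower triangular, $(Dd)_\tau=0$ for $\tau\le s$. By (4.2), agent $s$ belongs to station $j$.

Write $d^i$ for the part of $d$ supported on station $i$. Let $\mathcal E$ be the space of action profiles supported on the agents $r$ with $s\preceq r$. Then $d^j\in\mathcal E\setminus\{0\}$.

For each station $i\neq j$ with $d^i\ne0$, let $\tau_i$ be its first agent with $(Dd)_{\tau_i}\neq0$. Then $\tau_i>s$, and $d^i$ vanishes before $\tau_i$. Choose $b_i$ with $\langle b_i,(Dd)_{\tau_i}\rangle=1$, and define

$$L_iy=\langle b_i,y_{\tau_i}\rangle\, d^i,\qquad L=\sum_iL_i .$$

The matrix $LD$ is strictly lower block triangular, so $I-LD$ is invertible. By construction, $(I-LD)d=d^j$. Put

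$$\Gamma=G(I-LD)^{-1}.$$

Then $\Gamma d^j=Gd=0$. Thus $\Gamma$ has a nontrivial kernel on $\mathcal E$, whereas $G$ is injective there. Comparing dimensions gives $e\in\mathcal E$ with

$$v:=Ge\notin\Gamma\mathcal E. \tag{5.3}$$

Let $\ell(z)$ denote the first coordinate of the block $z_s$, and set $F_0z=\Gamma Lz+\ell(z)v$.

*Step 3: (The infimum is zero)* Let $q$ be a finite-valued Borel function of $\ell(z)$, and let $M>0$. Consider the following policy.

- Station $j$ plays $q\,(Md^j+e)$.
- A station $i\ne j$ with $d^i\neq0$ takes $\hat q_i$ to be a value of $q$ nearest to $\langle b_i,y_{\tau_i}\rangle/M$. It plays $L_i(y-\hat q_iDe)$.
- All other stations play zero.

All actions before $s$ vanish, so $y_s=z_s$ and station $j$ knows $q$ in time. Station $i$ uses only $y_{\tau_i}$ and plays zero before $\tau_i$. The policy is therefore admissible.

Substituting $y=z+Du$ and solving for $u$ gives

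$$u=Mq\,d+q\,e+(I-LD)^{-1}(Lz+\zeta),\qquad \zeta=\sum_i(q-\hat q_i)L_iDe .$$

The vector $\zeta$ is bounded uniformly in $M$ and $z$. Consequently,

$$|\langle b_i,y_{\tau_i}\rangle-Mq|\le C(1+|z|),$$

with $C$ independent of $M$. For each $z$, we thus have $\hat q_i=q$ and $\zeta=0$ once $M$ is large. Since

$$Gu-F_0z=(q-\ell(z))v+\Gamma\zeta,$$

dominated convergence shows that the first term of (5.2) tends to $|v|^2E(q-\ell(z))^2$ as $M\to\infty$. This is arbitrarily small for a suitable $q$.

*Step 4: (The infimum is not attained)* Suppose that $Gu=F_0z$ almost surely under some policy $\gamma$. Substitute $z=y-Du$ and use $G+\Gamma LD=\Gamma$. With $u=\gamma(y)$, we obtain

$$\Gamma u=\Gamma Ly+\big(\ell(y)-\ell(Du)\big)v. \tag{5.4}$$

The law of $y$ has a positive Lebesgue density, so (5.4) holds for almost every $y$. By Fubini's theorem it holds at two points $y,y'$ that differ only in block $s$ and satisfy $\ell(y)\ne\ell(y')$.

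Only the agents $r$ with $s\preceq r$ have access to $y_s$. The corresponding actions therefore satisfy $u-u'\in\mathcal E$, and hence $\ell(Du)=\ell(Du')$. Also $Ly=Ly'$, because every $\tau_i$ exceeds $s$. Subtracting the two instances of (5.4) gives

$$\Gamma(u-u')=(\ell(y)-\ell(y'))\,v,$$

which contradicts (5.3). ∎

**Remark 5.1.** Part 2 needs some nondegeneracy hypothesis. If $G=0$, every policy is optimal, whether or not free signals exist.

## 6. Examples

### 6.1. A Witsenhausen-Type Problem without an Input Penalty

Let $x_1,x_2,w_1,w_2$ be independent standard Gaussian variables. Two agents in separate stations face

$$y_1=x_1+w_1,\qquad y_2=x_2+u_1+w_2,\qquad c=(u_1-u_2-2x_1+2x_2)^2.$$

The vector $d=(1,1)$ is a free signal, and this team is the one constructed in the proof of Theorem 5.1. Its infimum is $4$ and is not attained. Yet both channels have nondegenerate noise, and the cost is strictly convex in each agent's action.

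### 6.2. Formation Problems

Let $T\ge2$ agents, each forming its own station, choose positions $u_t\in\mathbb R^k$. Let $Gu$ list the differences $u_r-u_t$ along the edges of a connected graph. Then $\ker G$ consists of the common translations $(a,\dots,a)$, so no cost $\psi(x,Gu)$ is coercive in $u$. The functions $g_t$ may describe nonlinear relative measurements, such as distances between earlier agents.

Put $\bar D_t=\sum_rD_{tr}$. A nonzero translation is a free signal exactly when $\bar D_ta\ne0$ for all $t\ge2$. Such an $a$ exists exactly when $\bar D_t\ne0$ for all $t\geq2$.

Under Assumption 4.1, an optimal policy therefore exists as soon as *one agent other than the first has no measurement of absolute position*, that is, $\bar D_t=0$. In the LQG case, this condition is also necessary for existence under all exogenous data.

### 6.3. Decentralized Minimum-Variance Control

Consider the system

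$$s_{k+1}=\mathsf As_k+\sum_i\mathsf B_iu^i_k+e_k,\qquad y^i_k=\mathsf C_is_k+w^i_k,$$

with independent Gaussian primitive variables and nondegenerate $w_k^i$. Each controller either recalls all its own observations or uses only the current one. The cost is

$$\sum_{k=1}^n\big(s_{k+1}^{\mathsf T}\mathsf Qs_{k+1}+u_k^{\mathsf T}\mathsf Ru_k\big),$$

with $\mathsf Q$ and $\mathsf R$ positive semidefinite. Assume that $\ker\mathsf Q\subset\ker\mathsf C_i$ for all $i$, as is the case if $\mathsf Q$ is positive definite.

If $Gd=0$, the state response to the input $d$ stays in $\ker\mathsf Q$, so $Dd=0$. There is no free signal, and Theorem 5.1 gives an optimal policy. This includes $\mathsf R=0$ with any number of controllers whose inputs can cancel one another.

## 7. Conclusion

For finite sequential teams with positive channel densities and no sharing between controllers, coercivity can be weakened to coercivity up to symmetries together with the absence of free deviations. For LQG teams whose control weight is positive definite on each station, the absence of free signals is exactly the condition for existence under all exogenous data.

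The converse does not say that every team with a free signal lacks an optimal policy. Deciding existence for a particular such team remains open, as does the corresponding characterization when stations share observations.

## Appendix A. Proof of Lemma 3.3

The density of $P_n$ with respect to $\tilde P_n^t$ is $\Phi_t(x,y,\gamma_n(y))$. For every event $E$ and $\lambda>0$,

$$P_n(E)\le P_n(\Phi_t>\lambda)+\lambda\tilde P_n^t(E),\qquad \tilde P_n^t(E)\le\tilde P_n^t(\Phi_t<1/\lambda)+\lambda P_n(E).$$

It suffices to show that the first term on each right side tends to zero as $\lambda\to\infty$, uniformly in $n$.

For a compact set $C$ of values of $u_{<t}$ and for $r\le t$, let $\overline\varphi_r(x,y_r)$ and $\underline\varphi_r(x,y_r)$ be the maximum and minimum of $\varphi_r$ over $C$. They are finite and positive. They are also Borel, since they can be computed on a countable dense subset of $C$.

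*Upper bound.* We have

$$P_n(\varphi_r>\lambda)\le P_n(u_{<t}\notin C)+\int\sup_{u\in C}Q_r\big(\{\overline\varphi_r(x,\cdot)>\lambda\}\mid x,u\big)\,P(dx).$$

By Scheffé's lemma, the probability inside the supremum is continuous in $u$. It decreases to zero as $\lambda\to\infty$. By Dini's theorem and dominated convergence, the integral tends to zero. Tightness makes the other term uniformly small for a suitable $C$. Thus each $\varphi_r$, and hence $\Phi_t$, is bounded in probability under $P_n$.

*Lower bound.* We use induction on $t$. For $t=1$ there are no earlier actions. For $t>1$, the lemma for $t-1$ shows that $u_{<t}$, which is a function of $y_{<t}$, is tight under $\mu_{t-1}$. In either case,

$$\tilde P_n^t(\Phi_t<1/\lambda)\le\tilde P_n^t(u_{<t}\notin C)+\mu_t\Big(\prod_{r\le t}\underline\varphi_r<1/\lambda\Big).$$

Choose $C$ first and then $\lambda$ to make both terms uniformly small. ∎

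## Appendix B. Proof of Lemma 3.4

We use the lower semicontinuity theorem for Young measures [20, 21] in the following form. Let $m_n\to m$ weakly on a product $\mathcal S\times\mathcal U$ of Polish spaces, with all $m_n$ having the same $\mathcal S$-marginal. If $f\ge0$ is Borel and lower semicontinuous in $u$, then $\int f\,dm\le\liminf_n\int f\,dm_n$.

By Lemma 3.3 with $t=T$, the actions $\gamma_n(y)$ are tight under $\mu_T$. Let $m_n^i$ be the law under $\mu_T$ of the observations and actions of station $i$. By Prohorov's theorem, we may assume that $m_n^i\to m^i$ weakly for every $i$.

Under $\mu_T$, the state and the stations are independent. Their joint law $P\otimes\bigotimes_im_n^i$ converges weakly to $m=P\otimes\bigotimes_im^i$, and its $(x,y)$-marginal is fixed. Applying the cited theorem to (2.1) gives

$$\int c\,\Phi_T\,dm\le J^*.$$

Under $m_n^i$, each observation $y_t$ has law $\nu_t$ and is independent of the station's earlier observations and actions. This property passes to weak limits. Hence $m^i$ is generated by alternately drawing $y_t$ from $\nu_t$, and drawing $u_t$ from a kernel that depends on $y_t$ and the station's own past.

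Realize these kernels as Borel functions of their arguments and of independent uniform variables $\theta=(\theta_1,\dots,\theta_T)$. For fixed $\theta$, substituting earlier actions gives a deterministic policy $\gamma^\theta$. By Tonelli's theorem,

$$\int J(\gamma^\theta)\,d\theta=\int c\,\Phi_T\,dm\le J^*.$$

Some $\gamma^\theta$ is therefore optimal. ∎

## Appendix C. Proof of Lemma 4.2

Let $N_i$ be the space of vectors in $\ker G$ supported on station $i$. Such vectors satisfy (4.2) vacuously with $j=i$. Since there is no free signal, $N_i\subset\ker D$.

For an agent $t$ of station $i$, put

$$V_t=\{d_t:\ d\in N_i,\ d_{<t}=0\}.$$

Choose a linear map $\sigma_t:V_t\to N_i$ such that $\sigma_t(a)$ vanishes before $t$ and has $t$th block $a$. We restrict agent $t$ to $V_t^\perp$. The first nonzero block of a vector in $N_i$ lies in the corresponding $V_t$, so $G$ is injective on stations after this restriction.

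Given a profile $u$, go through $t=1,\dots,T$. At step $t$, subtract $\sigma_t(a)$ from the current profile, where $a$ is the projection of its $t$th block onto $V_t$. The result $\Pi u$ satisfies

$$(\Pi u)_t\in V_t^\perp,\qquad u-\Pi u\in\ker G\cap\ker D.$$

Moreover, $(\Pi u)_t$ depends only on the blocks $u_r$ with $r\preceq t$. Thus $\Pi\circ\gamma$ is a policy of the restricted team whenever $\gamma$ is a policy of the original one.

By (4.1) and the invariance of $g_t$, an induction over the agents shows that the two policies generate the same observations. They also generate the same $Gu$, and hence the same cost. ∎
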